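\documentclass[10pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\p}{\mathtt{p}}
\newcommand{\map}{\widehat{\theta}}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dv}{div}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\title{An elementary proof of the unified bound for the\\ high-dimensional Laplace approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
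Katsevich and Spokoiny bound the total variation error of the Laplace approximation (LA) by the product of a weighted third derivative and an effective dimension, plus two tail probabilities. Their proof rests on the log-Sobolev inequality for a strongly log-concave measure on a convex domain. We give a short, self-contained proof that avoids this inequality. We extend the Taylor remainder of the log posterior to the whole space by a projection. The bound then follows from one integration by parts and the Gaussian Poincar\'e inequality, which we prove in a few lines. The conclusion is slightly stronger than the original: it does not deteriorate as the local convexity constant or the Gaussian mass of the local set tends to zero.
\end{abstract}

\noindent\textbf{AMS 2020 Subject Classification:} 62F15, 62E17

\vspace{0.5em}

\noindent\textbf{Keywords:} Laplace approximation, effective dimension, integration by parts

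\section{Introduction}

In large Bayesian models, the posterior is often replaced by a Gaussian with the same mode and the same curvature at the mode. For a density $\pi_f\propto e^{-f}$ on $\R^d$ with mode $\map$, this Gaussian is the Laplace approximation (LA)
\[
\gamma_f=\N\bigl(\map,\nabla^2f(\map)^{-1}\bigr).
\]
The total variation (TV) distance between the two measures is the largest error this replacement can cause in a posterior probability. A basic question is how it depends on $d$ and on the sample size $n$.

Up to model-dependent factors, earlier bounds such as that of~\cite{HK} are small when $n\gg d^3$. The work~\cite{Sp} replaced $d$ by an effective dimension, and~\cite{KGB,KaBvM} lowered the exponent from three to two. Katsevich and Spokoiny~\cite{KS} combined these improvements. Their main result, \cite[Theorem~2.5]{KS}, has the form
\begin{equation}\label{eq:intro}
\TV(\pi_f,\gamma_f)\lesssim\tau_3(\U,D)\,\p(D)+\pi_f(\U^c)+\gamma_f(\U^c).
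\end{equation}
Here $\U$ is a set around the mode and $D$ is a suitably normalized matrix of the user's choice. The factor $\tau_3$ measures how fast $\nabla^2f$ varies on $\U$ in the norm $\|D\cdot\|$, and $\p(D)\le d$ is an effective dimension. Optimizing over $D$ gives dimension-free bounds for Bayesian inverse problems.

The proofs in~\cite{KGB,KaBvM,KS} all restrict the posterior to $\U$ and quote a log-Sobolev inequality for the restriction, which is a non-Gaussian measure on a domain with boundary. That inequality is the hard part of the argument, and we show that it is not needed. Rather than restricting the measures to $\U$, we extend their log density ratio from $\U$ to $\R^d$. After that, a pointwise bound on its gradient is enough.

This paper provides the following.
\begin{enumerate}
\item A complete proof of \cite[Theorem~2.5]{KS}, with its constant, from textbook facts about Lipschitz functions and Hermite polynomials. We take $\U$ to be convex. This hypothesis is implicit in~\cite{KS}, and the statement is false without it (Remark~\ref{rk:convex}).
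\item A sharper bound, from the same proof. The factor $\gamma_f(\U)^{-1/2}$ of~\cite{KS} disappears, and the bound stays finite when the local convexity constant is zero.
\end{enumerate}

\subsection{Related work}

The local log-Sobolev method is due to Kasprzak, Giordano and Broderick~\cite{KGB}. It was made affine invariant in~\cite{KaBvM} and extended to arbitrary $D$ in~\cite{KS}. The recent effective-dimension bounds for skew-symmetric approximations in~\cite{PK} also use it. The expansions in~\cite{KaSkew,KK} give finer information by other methods, but require more derivatives of $f$.

The tools we use are known. Applying a Poincar\'e inequality to the square root of a density, to bound the TV or Hellinger distance by a Fisher information, appears in~\cite{GLWY} and, for posterior approximations, in \cite[Lemma~I.1]{HCKB}. Dehaene \cite[Section~2.2]{De} notes that a functional inequality can be applied either to the posterior or to the Gaussian. Working on the Gaussian side leaves an expectation under the posterior to be estimated, as it does in the bounds obtained by Stein's method in~\cite{FGRS}; see also~\cite{Ro} for Stein's method with a smooth cutoff. Lipschitz extension from a good set, and integration by parts to bound moments of a Gibbs measure, are both standard. What we add is the choice of extension and of the weight $\varphi$ in~\eqref{eq:phi}. Together they let us estimate the non-Gaussian expectation in terms of $\p(D)$, with no loss in the constant.

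\subsection*{Organization}
Section~\ref{sec:results} states the results, compares them with~\cite{KS}, and proves the TV bound. Appendix~\ref{app:conc} proves the concentration estimate that makes the tail terms in~\eqref{eq:intro} explicit. The TV bound does not depend on the appendix.

\subsection*{Notation}
We write $\|\cdot\|$ for the Euclidean norm and the matrix operator norm. For a trilinear form $T$, $\|T\|_D$ is the supremum of $T(u,v,w)$ over $\|Du\|=\|Dv\|=\|Dw\|=1$. Probability measures are identified with their densities, and
\[
\TV(\mu,\nu)=\frac12\int|\mu-\nu|=1-\int\min(\mu,\nu).
\]
Gradients of locally Lipschitz functions are understood almost everywhere. Integration by parts refers to the identity $\int_{\R^d}\partial_iv=0$. By Fubini's theorem, it holds whenever $v$ is locally Lipschitz and $v,\partial_iv$ are integrable.

\section{Main results in the general setting}\label{sec:results}

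Section~\ref{sec:setup} recalls the definitions of~\cite{KS}. Sections~\ref{sec:conc} and~\ref{sec:TV} state the concentration and TV bounds, and Section~\ref{sec:compare} relates them to earlier results. The whole proof of the TV bound is in Section~\ref{sec:proof}.

\subsection{Set-up}\label{sec:setup}

Let $\pi_f\propto e^{-f}$ be a probability density on $\R^d$, where $f\in C^2$ has a unique global minimizer $\map$. Suppose $\nabla^2f(\map)=D_G^2$ for a symmetric $D_G\succ0$, so that $\gamma_f=\N(\map,D_G^{-2})$. For a symmetric $D\succ0$ and a set $\U\ni\map$, put
\begin{gather*}
\alpha=\|D_G^{-1}D\|,\qquad \p=\alpha^{-2}\Tr(D_G^{-2}D^2)\in[1,d],\\
\omega_3=\sup_{\theta\in\U}\bigl\|D^{-1}(\nabla^2f(\theta)-D_G^2)D^{-1}\bigr\|,\qquad
\tau_3=\sup_{\theta\in\U\setminus\{\map\}}\frac{\bigl\|D^{-1}(\nabla^2f(\theta)-D_G^2)D^{-1}\bigr\|}{\|D(\theta-\map)\|}.
\end{gather*}
We suppress the dependence of these quantities on $\U$ and $D$.

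All proofs use the variable $x=D(\theta-\map)/\alpha$. This affine change preserves TV distances. It carries $\U$ to a set $U\ni0$, and it carries $\gamma_f$ and $\pi_f$ to
\[
\gamma=\N(0,\Sigma),\qquad \pi\propto e^{-r}\gamma,
\]
where $\Sigma=\alpha^{-2}DD_G^{-2}D$ and $r(x)=f(\theta)-f(\map)-\frac12\|D_G(\theta-\map)\|^2$. Note that $r(0)=0$, $\nabla r(0)=0$ and $\nabla^2r(x)=\alpha^2D^{-1}(\nabla^2f(\theta)-D_G^2)D^{-1}$. With $\tau=\alpha^3\tau_3$ and $\omega=\alpha^2\omega_3$, the definitions give
\begin{equation}\label{eq:normal}
\|\Sigma\|=1,\qquad\Tr\Sigma=\p,\qquad
\|\nabla^2r(x)\|\le\min(\tau\|x\|,\omega)\quad\text{for }x\in U.
\end{equation}

\subsection{Concentration}\label{sec:conc}

Let $\U_R=\{\theta:\|D(\theta-\map)\|\le R\}$. The next statement is \cite[Theorem~2.3 and (2.8)]{KS}. We use it only in Corollary~\ref{cor:tails}, and give a short proof in Appendix~\ref{app:conc}.

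\begin{proposition}\label{prop:conc}
Let $\alpha=1$ and $R\ge3+3\sqrt{\p}$. Suppose that $\nabla^2f\succeq D_G^2-D^2$ on $\R^d$, and that $|r(x)|\le\|x\|^2/6$ for $\|x\|\le R$. Then
\[
\pi_f(\U_R^c)\le\tfrac13e^{-(R-3\sqrt{\p})^2/3},\qquad
\gamma_f(\U_R^c)\le e^{-(R-\sqrt{\p})^2/2}.
\]
\end{proposition}

\subsection{TV accuracy of the LA}\label{sec:TV}

\begin{theorem}\label{thm:TV}
Let $\U$ be a convex set containing $\map$, and let $D\succ0$ be symmetric. If $\lambda:=\alpha^{-2}-\omega_3\ge0$, then
\begin{equation}\label{eq:main}
\TV(\pi_f,\gamma_f)\le\frac{\alpha^3\tau_3\sqrt{\p(\p+2)}}{(1+\alpha\sqrt\lambda)^2}+\pi_f(\U^c)+\gamma_f(\U^c).
\end{equation}
In particular, if $\lambda>0$, then
\begin{equation}\label{eq:KS}
\TV(\pi_f,\gamma_f)\le\frac{\tau_3}{4\sqrt\lambda}\Bigl(\Tr(D_G^{-2}D^2)+\|D_G^{-1}D\|^2\Bigr)+\pi_f(\U^c)+\gamma_f(\U^c).
\end{equation}
\end{theorem}

Combining the theorem with Proposition~\ref{prop:conc} gives a bound with explicit tails.

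\begin{corollary}\label{cor:tails}
Let $f$ be three times differentiable, $\alpha=1$, and $\nabla^2f\succeq D_G^2-D^2$ on $\R^d$. Let $R\ge3+3\sqrt{\p}$, and suppose that $M=\sup_{\theta\in\U_R}\|\nabla^3f(\theta)\|_D$ satisfies $RM\le1/2$. Then
\[
\TV(\pi_f,\gamma_f)\le\tfrac35M\p+\tfrac43e^{-(R-3\sqrt{\p})^2/3}.
\]
\end{corollary}

\begin{proof}
On $\U=\U_R$, Taylor's theorem gives $\tau_3\le M$, $\omega_3\le RM\le1/2$ and $|r(x)|\le M\|x\|^3/6\le\|x\|^2/12$. The first term in~\eqref{eq:main} is therefore at most $\sqrt3\,(1+2^{-1/2})^{-2}\tau_3\p\le\frac35M\p$. Proposition~\ref{prop:conc} bounds the other two.
\end{proof}

\subsection{Comparison to prior work}\label{sec:compare}

Theorem~2.5 of~\cite{KS} is~\eqref{eq:KS} with the first term multiplied by $\gamma_f(\U)^{-1/2}\ge1$, so it follows from Theorem~\ref{thm:TV}. That term blows up as $\lambda\to0$, whereas the first term of~\eqref{eq:main} never exceeds $\alpha^3\tau_3(\p+1)$. Corollary~\ref{cor:tails} is \cite[Corollary~2.7]{KS} with the constants $1$ and $2$ lowered to $3/5$ and $4/3$. The TV bounds for inverse problems in \cite[Section~3]{KS} are deduced from that corollary by model-specific calculations, which we do not revisit.

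\begin{remark}[Convexity of $\U$]\label{rk:convex}
The printed statement of \cite[Theorem~2.5]{KS} does not mention convexity. Its proof uses convexity, both for the Bakry--\'Emery criterion and to integrate along segments, and the sets in its application are ellipsoids. The statement does not hold for arbitrary sets. Take $d=1$, $D=1$ and
\[
f(\theta)=\theta^2/2+\chi\bigl((\theta-1)/\varepsilon\bigr),\qquad \U=\R\setminus(1,1+\varepsilon),
\]
where $\chi$ is smooth and nondecreasing, with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$. Then $\tau_3=\omega_3=0$, and both tail terms vanish as $\varepsilon\to0$. But with $q=\gamma_f((1,\infty))$, we have $\pi_f((1,\infty))\to q/(q+e(1-q))<q$, so the TV distance does not vanish.
\end{remark}

\paragraph{Proof comparison.}
The proof in~\cite{KS} passes to the restrictions $\pi_f|_\U$ and $\gamma_f|_\U$, and bounds their TV distance by a relative entropy using Pinsker's inequality. It then bounds the entropy using the log-Sobolev inequality for $\pi_f|_\U$. What remains is a short Taylor estimate and a Gaussian moment. The log-Sobolev inequality, however, is a substantial theorem. Its usual proofs use diffusion semigroups~\cite{BE}, adapted here to the boundary of $\U$, or the Pr\'ekopa--Leindler inequality~\cite{BL}, or optimal transport~\cite{CE}.

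Our proof also has a Taylor estimate and a moment bound, of comparable length, but the only functional inequality it needs is Lemma~\ref{lem:P} below. This lemma concerns a Gaussian on all of $\R^d$, and amounts to the fact that a nonconstant polynomial has degree at least one. There is no entropy and no boundary term, and the auxiliary measure need not be log-concave. In exchange, we do not obtain the relative entropy bound that is an intermediate step in~\cite{KS}.

\subsection{Proof of TV bound}\label{sec:proof}

We first recall the Gaussian Poincar\'e inequality and its classical proof; see~\cite{Ch}.

\begin{lemma}\label{lem:P}
Let $\gamma=\N(0,\Sigma)$ with $0\prec\Sigma\preceq I$. If $u$ is locally Lipschitz and $u,\|\nabla u\|\in L^2(\gamma)$, then $\Var_\gamma(u)\le\E_\gamma\|\nabla u\|^2$.
\end{lemma}

\begin{proof}
Replacing $u$ by $u(\Sigma^{1/2}\,\cdot)$, we may assume $\Sigma=I$. Expand $u=\sum_\nu c_\nu H_\nu$ in the orthonormal basis of Hermite polynomials. Since $(x_i-\partial_i)H_\nu=\sqrt{\nu_i+1}\,H_{\nu+e_i}$, integration by parts gives $\E_\gamma[H_\nu\,\partial_iu]=\sqrt{\nu_i+1}\,c_{\nu+e_i}$. Hence
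\[
\E_\gamma\|\nabla u\|^2=\sum_\nu(\nu_1+\dots+\nu_d)\,c_\nu^2\ge\sum_{\nu\ne0}c_\nu^2=\Var_\gamma(u).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:TV}]
We work in the variable $x$, where $\omega=1-\alpha^2\lambda\le1$, and we may assume $\tau<\infty$. By continuity, the Hessian bound in~\eqref{eq:normal} holds on the closure $K$ of $U$. Define
\begin{equation}\label{eq:phi}
k=\frac{2\tau}{(1+\sqrt{1-\omega})^2},\qquad \varphi(s)=\frac{s^2}{1+ks},\quad s\ge0.
\end{equation}
The weight $\varphi$ is chosen so that
\begin{equation}\label{eq:phiprop}
s^2-ks\,\varphi(s)=\varphi(s),\qquad 0\le s\varphi'(s)\le2\varphi(s).
\end{equation}

\medskip\noindent
\emph{Step 1: $\|\nabla r(x)\|\le k\varphi(\|x\|)$ for $x\in K$.}
Let $s=\|x\|$ and $m=\min(\tau s,\omega)$. The segment $[0,x]$ lies in $K$, and $\nabla r(x)=\int_0^1\nabla^2r(tx)x\,dt$. If $m=0$, this vanishes. Otherwise put $b=m/(2\tau s)\in(0,1/2]$. By~\eqref{eq:normal},
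\[
\|\nabla r(x)\|\le sw,\qquad w:=\int_0^1\min(\tau st,m)\,dt=m(1-b).
\]
Using $2\tau s=m/b$ and then the Cauchy--Schwarz inequality,
\[
2\tau s\,\frac{1-w}{w}=\frac1{1-b}+\frac{1-m}{b}\ge\bigl(1+\sqrt{1-m}\bigr)^2\ge\bigl(1+\sqrt{1-\omega}\bigr)^2.
\]
Thus $w\le ks(1-w)$, which rearranges to $sw\le k\varphi(s)$.

\medskip\noindent
\emph{Step 2: extension to $\R^d$.}
Let $P$ be the nearest-point projection onto the closed convex set $K$, and set
\[
\tilde r=r\circ P,\qquad V(x)=\tfrac12x^\top\Sigma^{-1}x+\tilde r(x).
\]
The map $P$ is $1$-Lipschitz and fixes $0$, so it sends the ball $B_s=\{\|x\|\le s\}$ into the convex set $K\cap B_s$. By Step~1, $\tilde r$ is therefore $k\varphi(s)$-Lipschitz on $B_s$ for every $s$. In particular,
\begin{equation}\label{eq:grad}
\|\nabla\tilde r(x)\|\le k\varphi(\|x\|)\qquad\text{for almost every }x\in\R^d.
\end{equation}
Along any ray from the origin, the slope of $V$ at distance $s\ge1$ is at least $s-k\varphi(s)=s/(1+ks)\ge1/(1+k)$. So $e^{-V}$ decays exponentially, $\mu\propto e^{-V}$ is a probability density, and all integrals below converge.

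On $U$ we have $\tilde r=r$, so $\pi=c\mu$ there, for a constant $c\ge c\mu(U)=\pi(U)$. Hence
\[
\int\min(\pi,\gamma)\ge\pi(U)\int_U\min(\mu,\gamma)\ge\int\min(\mu,\gamma)-\pi(U^c)-\gamma(U^c).
\]
In other words,
\begin{equation}\label{eq:split}
\TV(\pi,\gamma)\le\TV(\mu,\gamma)+\pi(U^c)+\gamma(U^c).
\end{equation}

\medskip\noindent
\emph{Step 3: reduction to a moment.}
From now on, $\varphi$ stands for $\varphi(\|x\|)$. Let $u=\sqrt{\mu/\gamma}\propto e^{-\tilde r/2}$, so that $\E_\gamma u^2=1$ and $\nabla u=-u\nabla\tilde r/2$. By Cauchy--Schwarz,
\[
\TV(\mu,\gamma)^2=\tfrac14\bigl(\E_\gamma|u^2-1|\bigr)^2\le\tfrac14\,\E_\gamma(u-1)^2\;\E_\gamma(u+1)^2=1-(\E_\gamma u)^2=\Var_\gamma(u).
\]
Lemma~\ref{lem:P} and~\eqref{eq:grad} now give
\begin{equation}\label{eq:fisher}
\TV(\mu,\gamma)^2\le\tfrac14\E_\mu\|\nabla\tilde r\|^2\le\tfrac14k^2\,\E_\mu\varphi^2.
\end{equation}

\medskip\noindent
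\emph{Step 4: the moment.}
Consider the vector field $W(x)=(\varphi+\p+2)\,\Sigma x$. Since $\|\Sigma\|=1$ and $\Tr\Sigma=\p$, it follows from~\eqref{eq:phiprop} and~\eqref{eq:grad} that
\begin{align*}
\langle\Sigma x,\nabla V\rangle&=\|x\|^2+\langle\Sigma x,\nabla\tilde r\rangle\ge\|x\|^2-k\|x\|\varphi=\varphi,\\
\dv W&=\p(\varphi+\p+2)+\varphi'(\|x\|)\,\frac{x^\top\Sigma x}{\|x\|}\le(\p+2)\varphi+\p(\p+2).
\end{align*}
Integrating by parts against $\mu\propto e^{-V}$,
\[
\E_\mu\bigl[\varphi^2+(\p+2)\varphi\bigr]\le\E_\mu\langle W,\nabla V\rangle=\E_\mu\dv W\le\E_\mu\bigl[(\p+2)\varphi\bigr]+\p(\p+2).
\]
Thus $\E_\mu\varphi^2\le\p(\p+2)$, and~\eqref{eq:fisher} gives $\TV(\mu,\gamma)\le\frac k2\sqrt{\p(\p+2)}$. Since $k/2=\alpha^3\tau_3/(1+\alpha\sqrt\lambda)^2$, substituting into~\eqref{eq:split} proves~\eqref{eq:main}.

Finally, \eqref{eq:KS} follows because $(1+\alpha\sqrt\lambda)^2\ge4\alpha\sqrt\lambda$ and
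\[
\alpha^2\sqrt{\p(\p+2)}\le\alpha^2(\p+1)=\Tr(D_G^{-2}D^2)+\|D_G^{-1}D\|^2.\qedhere
\]
\end{proof}

\appendix
\section{Proof of concentration result}\label{app:conc}

We follow the outline of~\cite{Sp,KS}: convexity gives linear growth outside the ball, and a Gaussian tail bound does the rest. The main shortcut is to bound the normalizing constant by Jensen's inequality, in place of the change of variables in \cite[Lemma~A.2]{KS}.

\begin{proof}[Proof of Proposition~\ref{prop:conc}]
Let $S=\|X\|$ with $X\sim\gamma$, and let $\sigma_i\le1$ be the eigenvalues of $\Sigma$. For $0\le a<1$,
\[
\E e^{aS^2/2}=\prod_i(1-a\sigma_i)^{-1/2}\le\exp\Bigl(\frac{a\p}{2(1-a)}\Bigr).
\]
Markov's inequality with $a=1-\sqrt{\p}/s$ gives the standard bound (cf.~\cite{LM})
\begin{equation}\label{eq:gausstail}
\P(S>s)\le e^{-(s-\sqrt{\p})^2/2},\qquad s\ge\sqrt{\p}.
\end{equation}
This proves the claim for $\gamma_f$.

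By assumption, the function $r(x)+\|x\|^2/2$ is convex. It vanishes at $0$ and is at least $R^2/3$ on the sphere $\|x\|=R$. It is therefore at least $R\|x\|/3$ outside that sphere, and so
\[
\pi_f(\U_R^c)\le\frac{\E\bigl[e^{S^2/2-RS/3};\,S>R\bigr]}{\E\bigl[e^{-S^2/6};\,S\le R\bigr]}.
\]
We have $\E[S^2\mid S\le R]\le\E S^2=\p$ and $\P(S\le R)\ge1-\p/R^2\ge8/9$. By Jensen's inequality, the denominator is at least $\frac89e^{-\p/6}$.

The numerator is the expectation of a nondecreasing function of $S$. It can only increase if we replace $S$ by a variable whose tail equals the right side of~\eqref{eq:gausstail}. With $\beta=R/3-\sqrt{\p}\ge1$, it is thus at most
\[
e^{-\p/2}\int_R^\infty(s-\sqrt{\p})\,e^{-\beta s}\,ds
=\frac{R-\sqrt{\p}+1/\beta}{\beta}\,e^{-\p/2-\beta R}
\le\frac R\beta\,e^{-\p/2-\beta R}.
\]
Since $R=3\beta+3\sqrt{\p}$, we have $R/\beta\le3(1+\sqrt{\p})$ and $\beta R\ge3\beta^2+3\sqrt{\p}$. Hence
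\[
\pi_f(\U_R^c)\le\tfrac{27}{8}(1+\sqrt{\p})\,e^{-3\sqrt{\p}-\p/3}\;e^{-3\beta^2}.
\]
The coefficient of $e^{-3\beta^2}$ decreases in $\p\ge1$, and equals $\frac{27}4e^{-10/3}<\frac13$ at $\p=1$. As $3\beta^2=(R-3\sqrt{\p})^2/3$, the claim for $\pi_f$ follows.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BE} D.~Bakry and M.~\'Emery. Diffusions hypercontractives. In \emph{S\'eminaire de Probabilit\'es XIX}, Lecture Notes in Math.\ 1123, pages 177--206. Springer, 1985.

\bibitem{BL} S.~G.~Bobkov and M.~Ledoux. From Brunn--Minkowski to Brascamp--Lieb and to logarithmic Sobolev inequalities. \emph{Geom.\ Funct.\ Anal.}, 10:1028--1052, 2000.

\bibitem{Ch} H.~Chernoff. A note on an inequality involving the normal distribution. \emph{Ann.\ Probab.}, 9:533--535, 1981.

\bibitem{CE} D.~Cordero-Erausquin. Some applications of mass transport to Gaussian-type inequalities. \emph{Arch.\ Ration.\ Mech.\ Anal.}, 161:257--269, 2002.

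\bibitem{De} G.~P.~Dehaene. A deterministic and computable Bernstein--von Mises theorem. arXiv:1904.02505, 2019.

\bibitem{FGRS} A.~Fischer, R.~E.~Gaunt, G.~Reinert and Y.~Swan. Normal approximation for the posterior in exponential families. arXiv:2209.08806, 2022.

\bibitem{GLWY} A.~Guillin, C.~L\'eonard, L.~Wu and N.~Yao. Transportation-information inequalities for Markov processes. \emph{Probab.\ Theory Related Fields}, 144:669--695, 2009.

\bibitem{HK} T.~Helin and R.~Kretschmann. Non-asymptotic error estimates for the Laplace approximation in Bayesian inverse problems. arXiv:2012.06603, 2020.

\bibitem{HCKB} J.~H.~Huggins, T.~Campbell, M.~Kasprzak and T.~Broderick. Practical bounds on the error of Bayesian posterior approximations: a nonasymptotic approach. arXiv:1809.09505, 2018.

\bibitem{KGB} M.~J.~Kasprzak, R.~Giordano and T.~Broderick. How good is your Laplace approximation of the Bayesian posterior? Finite-sample computable error bounds for a variety of useful divergences. \emph{J.\ Mach.\ Learn.\ Res.}, 26:1--81, 2025.

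\bibitem{KaSkew} Anya Katsevich. The Laplace approximation accuracy in high dimensions: a refined analysis and new skew correction. arXiv:2306.07262, 2023.

\bibitem{KaBvM} Anya Katsevich. Improved dimension dependence in the Bernstein--von Mises theorem via a new Laplace approximation bound. arXiv:2308.06899, 2023.

\bibitem{KK} Alexander Katsevich and Anya Katsevich. High-dimensional Laplace asymptotics up to the concentration threshold. arXiv:2602.23151, 2026.

\bibitem{KS} Anya Katsevich and V.~Spokoiny. A unified theory of the high-dimensional Laplace approximation with application to Bayesian inverse problems. arXiv:2509.07952, 2025.

\bibitem{LM} B.~Laurent and P.~Massart. Adaptive estimation of a quadratic functional by model selection. \emph{Ann.\ Statist.}, 28:1302--1338, 2000.

\bibitem{PK} A.~Peiretti and M.~J.~Kasprzak. High-dimensional skew-symmetric Laplace approximations: sharper error bounds and a hyperbolic refinement. arXiv:2612.12017, 2026.

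\bibitem{Ro} P.~Rosa. Semiparametric Bernstein--von Mises theorems from Stein's method. arXiv:2609.37939, 2026.

\bibitem{Sp} V.~Spokoiny. Dimension free non-asymptotic bounds on the accuracy of high dimensional Laplace approximation. arXiv:2204.11038, 2022.

\end{thebibliography}
\end{document}
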